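\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=20mm,bottom=30mm,left=20mm,right=20mm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\setlist{topsep=1mm,itemsep=1mm,parsep=0mm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Meas}{\mathfrak{M}_\omega^+}
\newcommand{\Test}{C_c^\infty(U)}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Characterization of Bivariate\\ Measures of Concordance of Degree at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

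\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Koike and Tsunekawa that bivariate measures of concordance of degree at most two correspond bijectively to admissible fields of measures on the open unit square.
The central step is to write a continuous, monotone, affine functional of copulas as an integral.
We read off the measure from smooth perturbations of the independence copula, and reach all copulas by one order-preserving smoothing.
No discretization, weak compactness or boundary tightness estimate is needed.
Separate affinity of the canonical polarization is reduced to the fact that the product of the three barycentric coordinates of a triangle is cubic along a median.
Apart from elementary facts on copulas and integration, the only result quoted is the Riesz representation theorem.
\end{abstract}

\noindent\emph{MSC classification:} 62H20; 62H05; 28C05.\\
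\noindent\emph{Keywords:} copula; degree; measure of concordance; polarization; Riesz representation theorem.

\section{Introduction}

Measures of concordance, axiomatized by \citet{scarsini1984}, are normalized continuous functionals of bivariate copulas that increase with the pointwise order and change at most their sign under the symmetries of the square.
They can be sorted by their degree as polynomials along mixtures of two copulas.
Spearman's rho, for instance, has degree one, and Kendall's tau has degree two.

In degree one, \citet{edwardstaylor2009}, continuing the work of \citet{edwards2005}, showed that every measure of concordance is the integral of $C-\Pi$ against a measure invariant under the symmetries of the square, where $\Pi$ is the independence copula.
The problem for degree two goes back to \citet{taylor2007}; for examples, see \citet{borroni2019} and \citet{manstavicius2022}.
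It was solved by \citet{kt2026a}, who proved that the measures of concordance of degree at most two are exactly the functionals
\begin{align*}
  \kappa(C)=\int_{(0,1)^2}(C-\Pi)\dd\nu_\Pi+\int_{(0,1)^2}(C-\Pi)\dd\nu_C,
\end{align*}
where $(\nu_C)$ is an admissible field of measures indexed by copulas, and that the field is unique.
Admissibility originally consisted of six conditions.
The revision \citep{kt2026b} keeps four and shows that affinity of the field and continuity of $\kappa$ follow from them.
We prove the theorem in both forms.

The main difficulty is the integral representation of a continuous, monotone, affine functional $\Phi$, whose measure may have infinite mass near the boundary.
Adapting the method of Edwards and Taylor, \citet[Appendix~B]{kt2026a} represent $\Phi$ on the checkerboard copulas of each dyadic grid, reweight the resulting discrete measures, and extract a weak limit.
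They then prove a tightness estimate at the boundary and identify the limit with cut-off functions, first on checkerboard copulas and then on all copulas.
Uniqueness is quoted from \citet{edwards2005}.\footnote{Comparisons of proofs refer to the August version. Of the December revision we have consulted the main text and the beginning of Appendix~A, which follows the August argument.}

We proceed in the opposite order and obtain the measure before making any approximation of copulas.
If $f$ is smooth with compact support in the open square, then $\Pi+tf$ is a copula for small $|t|$.
The slope of $t\mapsto\Phi(\Pi+tf)$ is a positive linear functional of $f$, and so is given by a unique measure.
Every copula is a limit of copulas of the form $\Pi+f$, in an order-preserving way.
As the measure is already fixed, Fatou's lemma controls it at the boundary and dominated convergence finishes the proof.
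The same approximation gives the continuity of $\kappa$ under the four conditions.
We also shorten the algebraic step, which says that a function quadratic on each segment of a triangle is a quadratic polynomial.
In \citet[Lemma~A.1]{kt2026a} this takes interpolation on a small rectangle, removal of the terms of degree three and four, and continuation to the triangle.
Here we interpolate at the vertices and edge midpoints, and note that a non-zero remainder would be cubic.

Several ingredients are borrowed.
The results of Section~\ref{sec:main}, other than Lemma~\ref{lem:smoothing}, are due to Koike and Tsunekawa.
So is the plan of representing the sections of the canonical polarization, and we follow them in passing between the axioms and the conditions on the field.
They also perturb $\Pi$, by tent functions, to find their grid coefficients.
Our smoothing combines ordinary mollification with the device of shrinking a copula into a smaller square surrounded by $\Pi$, which comes from \citet[Section~3.5]{edwardstaylor2009} and also underlies the tightness estimate mentioned above.
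That positive functionals on test functions are measures is a classical observation of Schwartz \citep[see][Theorem~2.1.7]{hormander1990}; we include its derivation from the Riesz theorem.
Six-point interpolation on a triangle and the cubic vanishing on its edges are familiar from finite elements \citep{ciarlet1978}.

Section~\ref{sec:preliminaries} fixes the notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} contains closing remarks.
Complete proofs follow in the Appendices.

\section{Preliminaries}\label{sec:preliminaries}

A (bivariate) copula is a function on $[0,1]^2$ that agrees with $\Pi(u,v)=uv$ on the boundary and has a non-negative increment over every rectangle.
Each copula $C$ is continuous, is the distribution function of a probability measure $\mu_C$ with uniform margins, and lies between the copulas $W(u,v)=\max\{u+v-1,0\}$ and $M(u,v)=\min\{u,v\}$; see \citet{nelsen2006}.
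On the convex set $\Cop$ of copulas, continuity refers to uniform convergence, and \emph{monotone} means non-decreasing for the pointwise order $\preceq$.

The maps $\pi(u,v)=(v,u)$ and $\sigma_1(u,v)=(1-u,v)$ generate the symmetry group $\mathcal D_4$ of the square, which acts affinely on $\Cop$ by push-forward: $\mu_{C^\gamma}=\gamma_\#\mu_C$.
Explicitly, $C^\pi(u,v)=C(v,u)$ and $C^{\sigma_1}(u,v)=v-C(1-u,v)$.
Hence $\Pi^\gamma=\Pi$ and, with $\chi(\pi)=1$ and $\chi(\sigma_1)=-1$,
\begin{align}\label{eq:action}
  (C^\gamma-\Pi)\circ\gamma=\chi(\gamma)(C-\Pi),\qquad\gamma\in\{\pi,\sigma_1\}.
\end{align}

\begin{definition}[Measure of concordance]
A \emph{measure of concordance} is a continuous monotone functional $\kappa:\Cop\to\R$ with $\kappa(M)=1$ and $\kappa(C^\gamma)=\chi(\gamma)\kappa(C)$ for all $C\in\Cop$ and $\gamma\in\{\pi,\sigma_1\}$.
\end{definition}

The choice $C=\Pi$, $\gamma=\sigma_1$ shows that $\kappa(\Pi)=0$.

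\begin{definition}[Degree]
A functional $\kappa:\Cop\to\R$ has \emph{degree at most two} if $\kappa((1-t)C+tD)$ is a polynomial of degree at most two in $t\in[0,1]$ whenever $C,D\in\Cop$.
\end{definition}

Put $U=(0,1)^2$ and $\omega=M-W$, so that $\omega(u,v)=\min\{u,v,1-u,1-v\}$ and
\begin{align}\label{eq:domination}
  |C-D|\leq\omega,\qquad C,D\in\Cop.
\end{align}
Let $\Meas$ be the set of non-negative Borel measures $\eta$ on $U$ with $\int\omega\dd\eta<\infty$.
They are finite on compact subsets of $U$, where $\omega$ has a positive minimum.
By~\eqref{eq:domination}, the pairing
\begin{align*}
  \pair{C}{\eta}=\int_U(C-\Pi)\dd\eta,\qquad C\in\Cop,\quad\eta\in\Meas,
\end{align*}
is finite.
Since $\omega$ is $\mathcal D_4$-invariant, $\gamma_\#\eta$ belongs to $\Meas$ along with $\eta$, and~\eqref{eq:action} gives
\begin{align}\label{eq:pairing:action}
  \pair{C^\gamma}{\gamma_\#\eta}=\chi(\gamma)\pair{C}{\eta},\qquad\gamma\in\{\pi,\sigma_1\}.
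\end{align}

We write $C_c(U)$ and $\Test$ for the continuous and the smooth real functions with compact support in $U$, extended by zero.
The \emph{Riesz representation theorem} \citep[Theorems~2.14 and~2.18]{rudin1987} states that a linear functional on $C_c(U)$ that is positive, meaning non-negative on non-negative functions, is integration against a unique non-negative Borel measure on $U$ that is finite on compact sets.

\section{The characterization via measure fields}\label{sec:main}

The characterization rests on an algebraic fact and an analytic one, which we state first.

\subsection{Canonical polarization}\label{sec:polarization}

Following Koike and Tsunekawa, define the \emph{canonical polarization} of $\kappa:\Cop\to\R$ by
\begin{align}\label{eq:polarization}
  b_\kappa(C,D)=2\kappa\left(\frac{C+D}{2}\right)-\frac{\kappa(C)+\kappa(D)}{2}.
\end{align}
It is symmetric, and $b_\kappa(C,C)=\kappa(C)$.
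If $\kappa$ is the diagonal of any symmetric map $b:\Cop\times\Cop\to\R$ that is affine in each argument, then expanding gives
\begin{align}\label{eq:segment}
  \kappa((1-t)C+tD)=(1-t)^2\kappa(C)+2t(1-t)b(C,D)+t^2\kappa(D),\qquad t\in[0,1].
\end{align}
In that case $\kappa$ has degree at most two, and $t=1/2$ shows that $b=b_\kappa$.
The algebraic fact is the converse.

\begin{proposition}[Separate affinity]\label{prop:polarization}
If $\kappa:\Cop\to\R$ has degree at most two, then $b_\kappa$ is affine in each argument.
\end{proposition}

\subsection{Integral representation for affine functionals}\label{sec:representation}

The following lemma supplies the only approximation of copulas that we use.

\begin{lemma}[Smoothing]\label{lem:smoothing}
There are order-preserving maps $T_r:\Cop\to\Cop$, $0<r<1$, such that, for every $C\in\Cop$, we have $T_rC-\Pi\in\Test$, and $T_rC\to C$ uniformly as $r\uparrow1$.
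\end{lemma}

In particular, the functions $\omega_r=T_rM-T_rW$ satisfy
\begin{align}\label{eq:omega:r}
  \omega_r\in\Test,\qquad 0\leq\omega_r\leq\omega,\qquad\omega_r\to\omega\quad\text{as }r\uparrow1.
\end{align}

\begin{theorem}[Integral representation]\label{thm:representation}
A functional $\Phi:\Cop\to\R$ is continuous, monotone and affine if and only if there is $\eta\in\Meas$ with
\begin{align}\label{eq:representation}
  \Phi(D)=\Phi(\Pi)+\pair{D}{\eta},\qquad D\in\Cop.
\end{align}
The measure is unique; that is, $\eta\in\Meas$ is determined by the numbers $\pair{D}{\eta}$, $D\in\Cop$.
\end{theorem}

\subsection{The characterization theorem}\label{sec:characterization}

We adopt the four conditions of \citet[Definition~3.7]{kt2026b}.

\begin{definition}[Admissible field]
A family $\nu=(\nu_C)_{C\in\Cop}$ of measures is an \emph{admissible field} if, for all $C,D\in\Cop$,
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
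  \item\label{P1} $\nu_C\in\Meas$;
  \item\label{P2} $\pair{D}{\nu_C}-\pair{D}{\nu_\Pi}=\pair{C}{\nu_D}-\pair{C}{\nu_\Pi}$;
  \item\label{P3} $\nu_{C^\gamma}=\gamma_\#\nu_C$ for $\gamma\in\{\pi,\sigma_1\}$;
  \item\label{P4} $\pair{M}{\nu_\Pi}+\pair{M}{\nu_M}=1$.
\end{enumerate}
\end{definition}

Under~\ref{P1}, set
\begin{align*}
  \beta_\nu(C,D)=\pair{C}{\nu_\Pi}+\pair{D}{\nu_C},\qquad\kappa_\nu(C)=\beta_\nu(C,C).
\end{align*}
Then~\ref{P2} says that $\beta_\nu$ is symmetric, and~\ref{P4} says that $\kappa_\nu(M)=1$.

\begin{theorem}[Koike and Tsunekawa]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,widest=iii]
  \item\label{main:i} For every measure of concordance $\kappa$ of degree at most two, exactly one admissible field $\nu$ satisfies $b_\kappa=\beta_\nu$.
  \item\label{main:ii} For every admissible field $\nu$, the functional $\kappa_\nu$ is a measure of concordance of degree at most two, and in particular is continuous. Its canonical polarization is $\beta_\nu$, and the field assigned to it by~\ref{main:i} is $\nu$.
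  \item\label{main:iii} Every admissible field is affine in $C$ and satisfies~\ref{P3} for all $\gamma\in\mathcal D_4$.
\end{enumerate}
\end{theorem}

This comprises Lemma~3.8 and Theorem~3.9 of \citet{kt2026b}.
The original definition of admissibility additionally requires affinity of the field, equivariance under all of $\mathcal D_4$, and continuity of $\kappa_\nu$.
By~\ref{main:ii} and~\ref{main:iii} it describes the same fields, so Theorem~3.7 of \citet{kt2026a} is covered as well.

\begin{corollary}[Exact degree]\label{cor:degree}
A measure of concordance $\kappa$ of degree at most two is affine if and only if its field is constant.
In that case $\kappa(C)=\pair{C}{2\nu_\Pi}$, and $\nu_\Pi$ is $\mathcal D_4$-invariant.
\end{corollary}

The last assertion recovers the representation of \citet{edwardstaylor2009} by invariant measures.

\section{Conclusion}\label{sec:conclusion}

The proof identifies the field directly.
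For $f\in\Test$ and small $t\neq0$,
\begin{align*}
  \int_U f\dd\nu_C=\frac{b_\kappa(C,\Pi+tf)-b_\kappa(C,\Pi)}{t}.
\end{align*}
It also separates the roles of the hypotheses.
The bound on the degree makes the right-hand side linear in $f$.
Monotonicity makes it a measure that integrates $\omega$.
Continuity is needed only to pass from smooth perturbations of $\Pi$ to arbitrary copulas.

\appendix
\section*{Appendices}

\section{Proof for Section~\ref{sec:polarization}}

\begin{proof}[Proof of Proposition~\ref{prop:polarization}]
Fix $C_1,C_2,C_3\in\Cop$, and consider the symmetric bilinear form $B(x,y)=\sum_{i,j}x_iy_j\,b_\kappa(C_i,C_j)$ on $\R^3$.
On the triangle $\{x\in[0,1]^3:x_1+x_2+x_3=1\}$, put
\begin{align*}
  C_x=x_1C_1+x_2C_2+x_3C_3,\qquad h(x)=\kappa(C_x)-B(x,x).
\end{align*}
Along every segment, $h$ is a polynomial of degree at most two.
By~\eqref{eq:polarization} it vanishes at the vertices and the edge midpoints, and hence on the three edges.

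On a chord where $x_3\in(0,1)$ is fixed, $h$ vanishes at both ends and so is a constant multiple of $x_1x_2$.
The same holds with the indices permuted.
Thus, in the interior of the triangle, $h(x)/(x_1x_2x_3)$ is constant along every line parallel to an edge.
It is therefore locally constant, and so equal to a single constant $c$.
But $h(t,t,1-2t)=ct^2(1-2t)$ must have degree at most two, which forces $c=0$.

Hence $\kappa(C_x)=B(x,x)$ on the triangle, and~\eqref{eq:polarization} gives $b_\kappa(C_x,C_y)=B(x,y)$.
Taking $x=(1-t,t,0)$ and $y=(0,0,1)$ proves affinity in the first argument, and symmetry gives it in the second.
\end{proof}

\section{Proofs for Section~\ref{sec:representation}}

\subsection{Lemma~\ref{lem:smoothing}}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
For each $r$, choose a smooth probability density $\varphi_r$ on $\R^2$ with compact support in $(0,1-r)^2$.
Given $C\in\Cop$, let $F$ be $C-\Pi$ extended by zero to $\R^2$, and define
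\begin{align*}
  T_rC(x)=\Pi(x)+r^2\int_{\R^2}F\left(\frac{x-z}{r}\right)\varphi_r(z)\dd z,\qquad x\in[0,1]^2.
\end{align*}
This expression is monotone in $C$.
The second term is a convolution with $\varphi_r$, so it is smooth, and it is supported in the compact set $[0,r]^2+\operatorname{supp}\varphi_r\subset U$.
It tends to $F$ uniformly as $r\uparrow1$, because $F$ is bounded and uniformly continuous, and $(x-z)/r$ differs from $x$ by at most $(1-r)/r$ in each coordinate.

It remains to see that $T_rC$, which equals $\Pi$ on the boundary, has non-negative increments.
Since $\mu_C$ and $\mu_\Pi$ have the same margins, $F$ is the distribution function of $\mu_C-\mu_\Pi$ on all of $\R^2$.
Its increment over any rectangle $R$ is therefore at least $-|R|$, where $|R|$ is the area.
So the increment of $T_rC$ over a rectangle $R\subset[0,1]^2$ is at least
\begin{equation*}
  |R|-r^2\int_{\R^2}\left|\frac{R-z}{r}\right|\varphi_r(z)\dd z=|R|-|R|=0.\qedhere
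\end{equation*}
\end{proof}

\subsection{Theorem~\ref{thm:representation}}

We first recall why the Riesz theorem remains true for a positive linear functional $L$ defined only on $\Test$.
Given a compact $K\subset U$, take $\psi\in\Test$ with $\psi\geq0$ and $\psi=1$ on $K$.
If $f\in\Test$ is supported in $K$, then $\|f\|_\infty\psi\pm f\geq0$, so $|L(f)|\leq L(\psi)\|f\|_\infty$.
By mollification, each $g\in C_c(U)$ is a uniform limit of functions in $\Test$ that are supported in one compact subset of $U$ and are non-negative if $g$ is.
Hence $L$ extends uniquely to a positive linear functional on $C_c(U)$, to which the Riesz theorem applies.

\begin{proof}[Proof of Theorem~\ref{thm:representation}]
A functional of the form~\eqref{eq:representation} is affine and monotone, and it is continuous by~\eqref{eq:domination} and dominated convergence.

Conversely, let $\Phi$ be continuous, monotone and affine, and let $f\in\Test$.
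For small $|t|$, the function $\Pi+tf$ is a copula, since its mixed derivative $1+t\,\partial_1\partial_2f$ is non-negative.
The $t$ with $\Pi+tf\in\Cop$ thus form an interval around $0$, on which $\Phi(\Pi+tf)$ is affine in $t$.
Call its slope $L(f)$, so that
\begin{align}\label{eq:slope}
  \Phi(\Pi+tf)=\Phi(\Pi)+tL(f)\qquad\text{whenever }\Pi+tf\in\Cop.
\end{align}
Rescaling $t$ shows that $L(af)=aL(f)$ for $a\in\R$.
Moreover, $L$ is additive because $\Pi+t(f+g)$ is the midpoint of $\Pi+2tf$ and $\Pi+2tg$, and positive because $\Phi$ is monotone.
Hence $L$ is integration against a unique non-negative Borel measure $\eta$ on $U$ that is finite on compact sets.
Any measure in $\Meas$ satisfying~\eqref{eq:representation} represents $L$, as the choice $D=\Pi+tf$ shows, and so equals $\eta$.
This proves uniqueness.

For existence, apply~\eqref{eq:slope} with $t=1$ and $f=T_rD-\Pi$ to get
\begin{align}\label{eq:smooth:representation}
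  \Phi(T_rD)=\Phi(\Pi)+\int_U(T_rD-\Pi)\dd\eta,\qquad D\in\Cop.
\end{align}
Subtract the case $D=W$ from the case $D=M$.
By~\eqref{eq:omega:r} and Fatou's lemma,
\begin{align*}
  \int_U\omega\dd\eta
  \leq\liminf_{r\uparrow1}\int_U\omega_r\dd\eta
  =\liminf_{r\uparrow1}\{\Phi(T_rM)-\Phi(T_rW)\}
  \leq\Phi(M)-\Phi(W).
\end{align*}
Thus $\eta\in\Meas$.
Now let $r\uparrow1$ in~\eqref{eq:smooth:representation}.
Since $\Phi$ is continuous and $|T_rD-\Pi|\leq\omega$, dominated convergence gives~\eqref{eq:representation}.
\end{proof}

\section{Proofs for Section~\ref{sec:characterization}}

\subsection{Necessity part of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\ref{main:i}]
Write $b=b_\kappa$.
Each section $b(C,\cdot)$ is continuous by~\eqref{eq:polarization} and affine by Proposition~\ref{prop:polarization}.
It is monotone because $\kappa$ is monotone and, by~\eqref{eq:segment},
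\begin{align*}
  b(C,D)=\kappa(C)+\lim_{t\downarrow0}\frac{\kappa((1-t)C+tD)-\kappa(C)}{2t}.
\end{align*}
By Theorem~\ref{thm:representation}, exactly one family $\nu$ satisfies~\ref{P1} and
\begin{align}\label{eq:field}
  \pair{D}{\nu_C}=b(C,D)-b(C,\Pi),\qquad C,D\in\Cop.
\end{align}
Since $b=\beta_\nu$ implies~\eqref{eq:field}, this family is the only candidate.
As $b$ is symmetric and $b(\Pi,\Pi)=\kappa(\Pi)=0$, we have $b(C,\Pi)=b(\Pi,C)=\pair{C}{\nu_\Pi}$, so~\eqref{eq:field} does give $b=\beta_\nu$.
Conditions~\ref{P2} and~\ref{P4} now follow from the symmetry of $b$ and from $\kappa(M)=1$.

For $\gamma\in\{\pi,\sigma_1\}$, \eqref{eq:polarization} yields $b(C^\gamma,D^\gamma)=\chi(\gamma)b(C,D)$.
With $\Pi^\gamma=\Pi$, \eqref{eq:field} and~\eqref{eq:pairing:action}, this gives
\begin{align*}
  \pair{D^\gamma}{\nu_{C^\gamma}}=\chi(\gamma)\pair{D}{\nu_C}=\pair{D^\gamma}{\gamma_\#\nu_C}.
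\end{align*}
As $D^\gamma$ ranges over all of $\Cop$, the uniqueness in Theorem~\ref{thm:representation} proves~\ref{P3}.
\end{proof}

\subsection{Sufficiency part of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\ref{main:ii} and~\ref{main:iii}]
Write $b=\beta_\nu$ and $\kappa=\kappa_\nu$.
By Theorem~\ref{thm:representation}, $b$ is continuous, monotone and affine in its second argument, and by~\ref{P2} also in its first.
Hence $\kappa$ has degree at most two and $b_\kappa=b$, as noted after~\eqref{eq:segment}.
If $C\preceq D$, then $b(C,C)\leq b(C,D)\leq b(D,D)$, so $\kappa$ is monotone.
We have $\kappa(M)=1$ by~\ref{P4}.
For $\gamma\in\{\pi,\sigma_1\}$, Condition~\ref{P3} at $\Pi$ and at $C$, together with~\eqref{eq:pairing:action}, gives
\begin{align*}
  \kappa(C^\gamma)=\pair{C^\gamma}{\gamma_\#\nu_\Pi}+\pair{C^\gamma}{\gamma_\#\nu_C}=\chi(\gamma)\kappa(C).
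\end{align*}

To prove continuity, let $C_n\to C$ in $\Cop$, fix $r\in(0,1)$, and put $g_r=\omega-r\omega_r$.
On the compact support of $\omega_r$, the function $g_r\geq(1-r)\omega$ is bounded away from zero, and elsewhere $g_r=\omega$.
So $|C_n-C|\leq g_r$ everywhere once $n$ is large, and then
\begin{align*}
  |\kappa(C_n)-b(C_n,C)|
  &=\left|\int_U(C_n-C)\dd\nu_{C_n}\right|
  \leq\int_U g_r\dd\nu_{C_n}\\
  &=b(C_n,M)-b(C_n,W)-r\{b(C_n,T_rM)-b(C_n,T_rW)\}.
\end{align*}
Since $b$ is continuous in its first argument, it follows that
\begin{align*}
  \limsup_{n\to\infty}|\kappa(C_n)-\kappa(C)|\leq\int_U g_r\dd\nu_C.
\end{align*}
The right-hand side tends to zero as $r\uparrow1$, by~\eqref{eq:omega:r} and dominated convergence.
Thus $\kappa$ is a measure of concordance, and its field is $\nu$ by the uniqueness in~\ref{main:i}.
This proves~\ref{main:ii}.

Finally, $\pair{D}{\nu_C}=b(C,D)-b(C,\Pi)$ is affine in $C$ for every $D$, so $C\mapsto\nu_C$ is affine by the uniqueness in Theorem~\ref{thm:representation}.
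The set of $\gamma\in\mathcal D_4$ with $\nu_{C^\gamma}=\gamma_\#\nu_C$ for all $C$ is closed under composition and contains $\pi$ and $\sigma_1$, so it is $\mathcal D_4$.
This proves~\ref{main:iii}.
\end{proof}

\subsection{Corollary~\ref{cor:degree}}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
If $\kappa$ is affine, then $b_\kappa(C,D)=\{\kappa(C)+\kappa(D)\}/2$, and~\eqref{eq:field} reads $\pair{D}{\nu_C}=\kappa(D)/2$.
By the uniqueness in Theorem~\ref{thm:representation}, $\nu_C$ does not depend on $C$.
Conversely, a constant field gives $\kappa(C)=\pair{C}{2\nu_\Pi}$, which is affine.
The invariance of $\nu_\Pi$ is Theorem~\ref{thm:main}~\ref{main:iii} at $C=\Pi$.
\end{proof}

\end{document}
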